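# Testing for a constant correlation matrix under arbitrary variance changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which changes in a correlation matrix can be detected when neither the variances nor the shape of the distribution have to be stable under the null hypothesis. Each distribution is compatible with a certain set of correlation matrices, and a change between regimes is detectable if and only if their sets have no common element. A single fluctuation test keeps its level under serial dependence and is consistent in all detectable cases. For symmetric bivariate laws we compute the sets from a transport problem, and find that a weak Gaussian correlation must change by a factor above $\pi/2$. In every dimension $p\ge3$, some detectable breaks are invisible in each proper subset of the variables.

## 1. Introduction

Correlations between asset returns enter most calculations of portfolio risk, and they appear to rise in crises. Volatilities rise at the same time, and it is an old question how much of the first effect is an artefact of the second (Forbes and Rigobon, 2002). A test for constant correlations should therefore remain valid when the variances move.

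Wied, Krämer and Dehling (2012) introduced a nonparametric fluctuation test for one correlation, and Wied (2017) treated the whole matrix. Both tests need essentially constant means and variances. Wied (2017, Section 2) notes that the hypothesis itself does not involve the variances. He conjectures that a fluctuation test tolerating arbitrary variance changes is very hard or impossible to construct.

Later work has taken two routes. The first is to estimate the variances. Demetrescu and Wied (2019) use parametric filters, and Dette, Wu and Zhou (2019) assume a variance function that is smooth apart from one jump. Mies (2023) needs a pilot estimator of the local moments with average squared error $o_P(T^{-1/2})$. The second route restricts the shape of the distribution. Statistics based on signs (Hansen and Luo, 2023) or directions (Archakov, 2026) are unaffected by individual or common volatility factors, respectively. They measure Pearson's correlation only under an assumption such as ellipticity.

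We impose neither restriction and settle Wied's conjecture in three parts.

1. **Valid and consistent tests exist.** We attach to each distribution $P$ a set $\mathcal I(P)$ of correlation matrices. One test is consistent whenever the sets of the regimes have empty intersection. Otherwise, for independent data, no valid test has power above its level.
2. **The conjecture is true for small changes.** Near a nondegenerate law with no zero correlation, a fixed neighbourhood of alternatives is invisible to every valid test. For elliptical pairs we determine how large a change must be. A break from $0.3$ to $0.46$ is detectable, while a break from $0.3$ to $0.44$ is not.
3. **The whole matrix is needed.** Wied compares his test with a Bonferroni–Holm combination of pairwise tests, with mixed results. Under arbitrary variance changes, the matrix-based test can be consistent where every such combination is powerless.

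Several ingredients are classical. The impossibility proof uses the mixture argument of Kraft (1955), in the spirit of Bahadur and Savage (1956) and Shah and Peters (2020). The set $\mathcal I(P)$ is an identified set in the sense of Manski (2003), and its definition is related to the fusions of Elton and Hill (1992). The statistic uses a kernel mean embedding (Gretton et al., 2012), and the elliptical calculation adapts the duality argument for monotone transport (Villani, 2003).

Section 2 defines the test and Section 3 describes the detectable changes. Section 4 studies local power, Section 5 compares matrix-based and pairwise tests, and Section 6 concludes. The appendix contains the proofs.

## 2. The Fluctuation Test

Let $X_1,\dots,X_T$ be random vectors in $\mathbb R^p$, where $p\ge2$ is fixed and the joint law may depend on $T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\ell^2$ and $\|\cdot\|_r$ for the $L_r$-norm. Let $\mathcal R$ be the compact set of $p\times p$ correlation matrices. The null hypothesis is

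$$H_0:\quad \mathsf{Cov}(X_t)=D_tRD_t,\ \ t=1,\dots,T,\quad\text{for some }R\in\mathcal R\text{ and diagonal matrices }D_t\ge0 .$$

Fix $q\in(4,8]$ and $\gamma>q/(q-4)$, so that $\gamma>2$. The following assumptions involve a constant $K$, which need not be known.

**Assumption 1.** $\mathsf EX_t=\mu$ does not depend on $t$.

**Assumption 2.** $T^{-1}\sum_{t=1}^T\mathsf E|X_t-\mu|^q\le K$.

**Assumption 3.** The strong mixing coefficients of $(X_t)$ satisfy $m(h)\le Kh^{-\gamma}$ for all $h\ge1$.

Assumption 2 is an averaged form of the moment condition of Wied (2017). Assumption 3 replaces his near-epoch dependence by strong mixing of the same size. Subject to these bounds, each variance and the shape of the distribution may change in every period.

Fix $\alpha\in(0,1)$. We call a sequence of tests $\varphi_T$ *valid* if $\limsup_T\sup\mathsf E\varphi_T\le\alpha$ for every $K$. The supremum runs over all laws that satisfy $H_0$ and Assumptions 1–3.

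**Definition 1.** For $R\in\mathcal R$, let $\mathcal M_R$ be the set of laws of square integrable vectors $X$ for which there is a random diagonal matrix $D\ge0$ with

$$\mathsf E(X\mid D)=0,\qquad \mathsf E(XX^\top\mid D)=DRD .$$

The *identified set* of a centered law $P$ is $\mathcal I(P)=\{R\in\mathcal R:P\in\mathcal M_R\}$.

Thus $\mathcal M_R$ consists of the mixtures of centered laws with correlation matrix $R$, and it is convex. The set $\mathcal I(P)$ contains the correlation matrix of $P$ and is unchanged if the coordinates are multiplied by positive constants.

Let $P_t$ denote the law of $X_t-\mu$. Then $H_0$ implies

$$H_0^*:\quad \mathcal I(P_1)\cap\dots\cap\mathcal I(P_T)\neq\emptyset .$$

This larger hypothesis also contains the constant conditional correlation model of Bollerslev (1990), with any volatility dynamics.

To define the statistic, put $z(x)=(1,x^\top)^\top$ and $u(x)=z(x)/|z(x)|$. With multi-indices $\beta\in\mathbb N_0^{p+1}$, let

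$$\Phi(x)=\Big(\big(|x_ix_j|\big)_{i<j},\ \big(|z(x)|^2\,u(x)^\beta/\sqrt{\beta!}\,\big)_{\beta}\Big)\in\ell^2 .$$

Inner products are explicit:

$$\langle\Phi(x),\Phi(y)\rangle=\sum_{i<j}|x_ix_jy_iy_j|+|z(x)|^2|z(y)|^2e^{u(x)^\top u(y)} .$$

Up to constant factors, the coordinates with $|\beta|=2$ are $1$, $x_i$ and $x_ix_j$. Writing $N\Phi=\int\Phi\,dN$, we set

$$Q_T=\inf_{\tilde\mu\in\mathbb R^p,\ R\in\mathcal R}\ \ \inf_{N_1,\dots,N_T\in\mathcal M_R}\ \max_{1\le k\le T}\frac1{\sqrt T}\Big\|\sum_{t=1}^k\big(\Phi(X_t-\tilde\mu)-N_t\Phi\big)\Big\| .$$

This is the smallest fluctuation of the partial sums that remains after centering them in any way the null hypothesis permits. As an infimum of continuous functions of the data, $Q_T$ is measurable.

For the normalization we use differences of adjacent blocks, as in Wu and Zhao (2007). Let $l=\lfloor T^{1/4}\rfloor$, let $\bar X$ be the sample mean, and put

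$$\hat B_j=\sum_{t=(j-1)l+1}^{jl}\Phi(X_t-\bar X),\qquad \hat v_T=\max\Big\{1,\ \frac1T\sum_{j\le T/(2l)}\|\hat B_{2j-1}-\hat B_{2j}\|^2\Big\}.$$

The *fluctuation test* rejects if $Q_T>c_\alpha\hat v_T^{1/2}$, where $c_\alpha=\sqrt{2\log(2/\alpha)}$.

**Theorem 1.** *For every $K$,*

$$\limsup_{T\to\infty}\ \sup\ \mathsf P\big(Q_T>c_\alpha\hat v_T^{1/2}\big)\le\alpha ,$$

*where the supremum runs over all laws satisfying $H_0^*$ and Assumptions 1–3. In particular, the fluctuation test is valid.*

Validity is preserved if $Q_T$ is replaced by a lower bound, for example the one obtained by keeping finitely many coordinates of $\Phi$.

## 3. Detectable Changes

The main result shows that no valid test can detect more changes between regimes than the fluctuation test does.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Let $n$ and $\eta>0$ be fixed, and let $I_{1,T},\dots,I_{n,T}$ be time intervals of length at least $\eta T$. Suppose that the average of the $P_t$ over $I_{j,T}$ converges weakly to a law $P^{(j)}$. If $\bigcap_j\mathcal I(P^{(j)})=\emptyset$, the fluctuation test rejects with probability tending to one.*

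*(b) If $X_1,\dots,X_T$ are independent and $H_0^*$ holds for each $T$, then every valid test satisfies $\limsup_T\mathsf E\varphi_T\le\alpha$.*

**Corollary 1.** *Suppose that the sample consists of $n$ regimes of length at least $\eta T$, with fixed centered laws $P^{(1)},\dots,P^{(n)}$ having finite $q$-th moments and a common mean $\mu$ added. For independent observations, the following are equivalent:*

*(i) some valid test satisfies $\limsup_T\mathsf E\varphi_T>\alpha$;*

*(ii) the fluctuation test is consistent;*

*(iii) $\mathcal I(P^{(1)})\cap\dots\cap\mathcal I(P^{(n)})=\emptyset$.*

Part (b) applies to all tests, so prefiltering cannot help. If the $P_t$ give no mass to the coordinate hyperplanes, its proof uses only null laws with positive variances.

**Remark 1.** Assumption 1 cannot be dropped as well. For any $x_1,\dots,x_T$, the product of the laws $(1-T^{-2})\delta_{x_t}+T^{-2}\mathcal N(x_t,I)$ has constant correlation matrix $I$. It lies within total variation distance $1/T$ of the point mass at $(x_1,\dots,x_T)$. A test that tolerates arbitrary means and variances is therefore powerless against every alternative.

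It remains to find the identified sets. Let $X\sim P$ with $\mathsf E|X_iX_j|>0$, where the indices now denote coordinates. Let $r_{ij}$ be the correlation and put

$$\bar r_{ij}=\frac{\mathsf E X_iX_j}{\mathsf E|X_iX_j|}.$$

Suppose that $R\in\mathcal I(P)$ with $D=\operatorname{diag}(d_1,\dots,d_p)$. Then $\mathsf EX_iX_j=R_{ij}\mathsf Ed_id_j$. Two applications of the Cauchy–Schwarz inequality give

$$\mathsf E|X_iX_j|\le\mathsf Ed_id_j\le(\mathsf EX_i^2\,\mathsf EX_j^2)^{1/2}.$$

Hence

$$R_{ij}\in\mathcal J_{ij}(P):=\text{the closed interval with endpoints }r_{ij}\text{ and }\bar r_{ij}.\tag{1}$$

The first endpoint is the familiar fact that heteroscedasticity attenuates correlation. The second shows that the attenuation is bounded by an observable quantity.

Now let $p=2$, identify $R$ with $\rho=R_{12}$, and drop the indices of $r$ and $\bar r$. After a change of sign we may assume $r\ge0$. If $P$ gives no mass to the axes, define two measures on $\mathbb R$ by

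$$\nu_\pm(B)=\mathsf E\big(|X_1X_2|\,\mathbf 1\{\pm X_1X_2>0,\ \log|X_2/X_1|\in B\}\big).$$

For $\rho\in(0,1)$, put $\kappa=\rho/\sqrt{1-\rho^2}$ and

$$\lambda_\rho(\delta)=\exp\big\{2\operatorname{arsinh}\big(\kappa\cosh(\delta/2)\big)\big\}.$$

This is the root $\lambda>1$ of

$$(\lambda-1)^2=\rho^2\,(1+\lambda^2+2\lambda\cosh\delta).\tag{2}$$

Pooling one unit of $\nu_-$ at $s$ with $\lambda_\rho(s-s')$ units of $\nu_+$ at $s'$ produces correlation exactly $\rho$. We call a measure $\pi$ on $\mathbb R^2$ a *$\rho$-plan* if its first marginal is $\nu_-$ and

$$\int\lambda_\rho(s-s')\,\mathbf 1_B(s')\,\pi(ds,ds')\le\nu_+(B)\quad\text{for all Borel sets }B .$$

**Theorem 3.** *Let $P$ be a centered bivariate law with finite variances, $\mathsf E|X_1X_2|>0$ and $r\ge0$.*

*(a) $\mathcal I(P)=[r,\rho^*]$ for some $\rho^*\le\bar r$.*

*(b) Suppose also that $P$ is symmetric under $x\mapsto-x$, gives no mass to the axes, and has $r>0$. Then $\rho\in[r,1)$ belongs to $\mathcal I(P)$ if and only if a $\rho$-plan exists.*

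For elliptical laws the transport problem can be solved, and the answer does not depend on the tails.

**Theorem 4.** *Let $P$ be a centered bivariate elliptical law with finite variances, no atom at zero and correlation $r\in(0,1)$. Then $\rho^*=\rho^*(r)$ is the largest $\rho\in(0,1)$ for which the solution of*

$$\tau'(s)=\lambda_\rho\big(s-\tau(s)\big)\Big(\frac{\cosh\tau(s)-r}{\cosh s+r}\Big)^2,\qquad\tau(0)=0,\tag{3}$$

*exists on all of $[0,\infty)$. Moreover, with $w=\sqrt{1-\bar r^2}$,*

$$\sqrt{\frac{2(1-w)}{2-w}}\ \le\ \rho^*(r)\ \le\ \bar r=\frac{\pi r/2}{\sqrt{1-r^2}+r\arcsin r}.\tag{4}$$

*In particular, $\rho^*(r)=\frac\pi2r+O(r^3)$ as $r\to0$.*

Thus a break between elliptical laws with correlations $0<r<r'<1$, in either order, is detectable exactly when $r'>\rho^*(r)$. Table 1 evaluates (4).

*Table 1: Bounds for the detection boundary $\rho^*(r)$, rounded outwards.*

| $r$ | 0.10 | 0.20 | 0.30 | 0.40 | 0.50 | 0.65 |
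|---|---|---|---|---|---|---|
| lower bound | 0.155 | 0.304 | 0.440 | 0.560 | 0.663 | 0.789 |
| upper bound | 0.157 | 0.308 | 0.451 | 0.582 | 0.697 | 0.837 |

## 4. Local Power

We return to general $p$. Neighbourhoods are taken among centered laws, in the topology of weak convergence together with convergence of second moments.

**Theorem 5.** *Let $P$ be a centered law with finite variances such that no nonzero polynomial of degree at most two vanishes $P$-almost surely. Then there are $R\in\mathcal I(P)$ and a neighbourhood $U$ of $P$ such that, for every $P'\in U$:*

*(a) if all correlations that vanish under $P$ also vanish under $P'$, then $R\in\mathcal I(P')$;*

*(b) otherwise, $\mathcal I(P)\cap\mathcal I(P')=\emptyset$.*

So if $P$ has no zero correlation, then by Theorem 2(b) all independent sequences with laws in $U$ are invisible. This includes alternatives at distance $T^{-1/2}$ from $P$, and it is the sense in which Wied's conjecture is true.

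The null laws constructed in the proof have densities between $1/2$ and $3/2$ with respect to the true laws. The conclusion therefore does not depend on the averaging in Assumption 2.

When the intervals in (1) separate, the test works at the parametric rate.

**Theorem 6.** *Let Assumptions 1–3 hold and fix $\theta\in(0,1)$. Let $P_t=P_T^{(1)}$ for $t\le\theta T$ and $P_t=P_T^{(2)}$ for $t>\theta T$. Suppose that, for some $i<j$, both integrals $\int|x_ix_j|\,dP_T^{(k)}$ are bounded away from zero and*

$$\sqrt T\,\operatorname{dist}\big(\mathcal J_{ij}(P_T^{(1)}),\mathcal J_{ij}(P_T^{(2)})\big)\to\infty .$$

*Then the fluctuation test rejects with probability tending to one.*

**Corollary 2.** *Consider independent centered Gaussian pairs with unit variances. Let the correlation jump at time $\theta T$ from $a_T/\sqrt T$ to $b_T/\sqrt T$, where $0\le a_T\le b_T=o(T^{1/3})$. If $b_T-\frac\pi2a_T\to\infty$, the fluctuation test is consistent. If $\limsup_T(b_T-\frac\pi2a_T)\le0$, every valid test has limiting power at most $\alpha$.*

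## 5. Matrix-Based and Pairwise Tests

A common correlation matrix for several regimes must be positive semidefinite. This requirement can fail even though every smaller group of variables is compatible with the null hypothesis.

**Theorem 7.** *For every $p\ge3$ there are nonsingular centered Gaussian laws $P_+$ and $P_-$ with unit variances such that $\mathcal I(P_+)\cap\mathcal I(P_-)=\emptyset$, while their marginals on any proper subset of the coordinates have intersecting identified sets.*

The fluctuation test is consistent against a break from $P_+$ to $P_-$. For independent data, Theorem 2(b) shows that a valid test on a proper subset has limiting power at most its level. Any Bonferroni–Holm combination of such tests thus has limiting power at most $\alpha$.

**Example 1.** Let the correlations $(r_{12},r_{13},r_{23})$ of three Gaussian returns change from $(0.75,0.65,0.05)$ to $(0.65,0.75,0.05)$. Both matrices are positive definite. No pair reveals the break, because $0.75<\rho^*(0.65)$.

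A common matrix $R$ would need $R_{12},R_{13}\ge0.75$, and hence $R_{23}\ge2\cdot0.75^2-1=0.125$. But (1) and (4) give $R_{23}\le0.079$. The break is therefore detectable from the three series together.

## 6. Conclusion

Constant variances are not needed to test for a constant correlation matrix. The price is that a change has to separate the identified sets, and no valid test can avoid this price.

Some questions remain open. The impossibility statements concern independent observations, and particular forms of serial dependence might make further changes detectable. For fixed $r>0$ we have located the boundary $\rho^*(r)$, but not the best rate at which alternatives may approach it. Finally, our critical value is conservative, and we have not studied the computation of $Q_T$ or its behaviour in finite samples.

## A. Appendix

*Preliminaries*

The statistics $Q_T$ and $\hat v_T$ are invariant under translation, so we take $\mu=0$ when analysing them. Constants $C$ do not depend on $T$. Enumerate the coordinates of $\Phi$ as $\Phi_1,\Phi_2,\dots$. There are weights with $\sum w_n^2<\infty$ such that

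$$|\Phi_n(x)|\le w_n(1+|x|^2),\qquad\|\Phi(x)-\Phi(y)\|\le C(1+|x|+|y|)\,|x-y|.\tag{5}$$

The first bound uses $\sum_\beta1/\beta!<\infty$. For the second, note that $|u(x)-u(y)|\le2|x-y|/|z(x)|$. Moreover, for unit vectors $u$ and $v$,

$$\sum_\beta(u^\beta-v^\beta)^2/\beta!=2(e-e^{u^\top v})\le e|u-v|^2 .$$

Choose $q'\in(2,q/2)$ with $\gamma>q'/(q'-2)$. We use the maximal inequality of McLeish (1975); see also Davidson (1994, Chapter 16). Under Assumption 3, centered real variables $\zeta_t=f_t(X_t)$ satisfy

$$\mathsf E\max_k\Big(\sum_{t\le k}\zeta_t\Big)^2\le C\sum_t\|\zeta_t\|_{q'}^2 ,\tag{6}$$

where $C$ depends only on $K$, $\gamma$ and $q'$.

Put $\xi_t=\Phi(X_t)-\mathsf E\Phi(X_t)$, $S_k=\sum_{t\le k}\xi_t$ and $y_t=\|1+|X_t|^2\|_{q'}$. Assumption 2 gives $\sum y_t^{q'}\le CT$, and hence $\sum y_t^2\le CT$. Applying (6) to each coordinate yields

$$\mathsf E\max_k\|S_k\|^2\le CT .\tag{7}$$

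In particular, $\bar X=O_P(T^{-1/2})$.

Let $Z_j$ be the sum of the $\xi_t$ over block $2j-1$ minus their sum over block $2j$. Define $e_j$ in the same way from the $\mathsf E\Phi(X_t)$. Put $V_T=T^{-1}\sum_j\|Z_j\|^2$. By (6), $\mathsf EV_T\le C$.

**Lemma 1.** *Under Assumptions 1–3, $\hat v_T^{1/2}\ge\max(1,V_T^{1/2})-o_P(1)$ and $\hat v_T=O_P(l)$. In the setting of Theorem 6, $\hat v_T=O_P(1)$.*

*Proof.* Put $\tilde v_T=T^{-1}\sum_j\|e_j+Z_j\|^2$ and $\mathcal E=\sum_j\|e_j\|^2$. By the triangle inequality and (5),

$$\big|\hat v_T^{1/2}-\max(1,\tilde v_T^{1/2})\big|^2\le\frac{2l}T\sum_t\|\Phi(X_t-\bar X)-\Phi(X_t)\|^2=O_P(l/T).$$

We have $\tilde v_T\le2V_T+2\mathcal E/T$ and $\mathcal E\le ClT$. In the setting of Theorem 6 at most one $e_j$ is nonzero, and $\mathcal E\le Cl^2$. This proves the upper bounds.

For the lower bound we may assume $\mathcal E>0$. Let $Y=\sum_j\langle e_j,Z_j\rangle$. By Hölder's inequality, the sum of $y_t^2$ over any $2l$ indices is at most $Cl^{1-2/q'}T^{2/q'}=o(T)$. So (6) gives $\mathsf EY^2\le\mathcal E\cdot o(T)$. Therefore

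$$T(\tilde v_T-V_T)=2Y+\mathcal E\ge-Y^2/\mathcal E=o_P(T).\qquad\blacksquare$$

*Proof of Theorem 1*

Take a sequence of null laws along which the upper limit is attained. We may pass to further subsequences. Choosing $\tilde\mu=0$ and $N_t=P_t$ shows that

$$Q_T\le T^{-1/2}\max_k\|S_k\| .$$

*Step 1: truncation.* For $A\in\mathbb N$, let $\Phi^A(x)$ consist of the first $A$ coordinates of $\Phi(x)\mathbf 1\{|x|\le A\}$, followed by zeros. Define $\xi_t^A$, $S_k^A$, $Z_j^A$ and $V_T^A$ from $\Phi^A$. By (5) and Assumption 2,

$$\sum_{n,t}\|\xi_{t,n}-\xi_{t,n}^A\|_{q'}^2\le\epsilon_AT,\qquad \epsilon_A=C\Big(\sum_{n>A}w_n^2+A^{-2(q-2q')/q'}\Big)\to0 .$$

Hence (6) gives

$$T^{-1}\mathsf E\max_k\|S_k-S_k^A\|^2+\mathsf E\big|V_T^{1/2}-(V_T^A)^{1/2}\big|^2\le C\epsilon_A .\tag{8}$$

*Step 2: the truncated variables.* Fix $A$. The $\xi_t^A$ are bounded and finite-dimensional, and $\sum_hh\,m(h)<\infty$. So sums over disjoint intervals have covariance $O(1)$.

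Put $m(0)=1$, and consider times $t_1\le\dots\le t_4$ with largest gap $h$. Splitting at this gap bounds the corresponding mixed fourth moment by $C_A\{m(h)+m(t_2-t_1)m(t_4-t_3)\}$. Summation shows that a sum over $n$ consecutive times, with any fixed signs, has fourth moment at most $C_An^2$.

The functions $s\mapsto T^{-1}\mathsf{Cov}(S^A_{\lfloor Ts\rfloor})$ are uniformly Lipschitz up to an error $O(1/T)$. By a diagonal argument, they converge along a subsequence for every $A$. Along it, $T^{-1/2}S^A_{\lfloor T\cdot\rfloor}$ converges weakly to a continuous centered Gaussian process $W$ with independent increments, for the following reasons.

- Tightness follows from the fourth moment bound (Billingsley, 1968, Theorem 15.6).
- For the finite-dimensional laws, use blocks of length $\lfloor T^{1/2}\rfloor$ separated by gaps of length $l$. The gaps contribute variance $O(T^{3/4})$.
- The joint characteristic function of the blocks factorizes up to $O(T^{1/2}m(l))=o(1)$, and the fourth moment bound gives Lyapunov's condition.

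Let $v_A=\mathsf E|W(1)|^2$. The covariances between different blocks of length $l$ add up to $O(T/l)$, so $\mathsf EV_T^A\to v_A$. The variables $\|Z_j^A\|^2/l$ are bounded in $L_2$ and strongly mixing in $j$. Truncating them at a large constant and applying Chebyshev's inequality gives $V_T^A\to v_A$ in probability.

*Step 3: a Gaussian bound.* We use the $\cosh$ argument, as in Pinelis (1994). Diagonalizing the covariance of $W(1)$ and applying Minkowski's inequality gives $\mathsf E|W(1)|^{2k}\le v_A^k(2k-1)!!$. Put $\bar v=\max(1,v_A)$. Then $\mathsf E\cosh(b|W(1)|)\le e^{b^2\bar v/2}$ for $b>0$. Doob's inequality for the submartingale $\cosh(b|W(s)|)$, with $b=x/\bar v^{1/2}$, yields

$$\mathsf P\Big(\sup_s|W(s)|\ge x\bar v^{1/2}\Big)\le2e^{-x^2/2},\qquad x>0 .$$

*Step 4: conclusion.* Fix a small $\epsilon>0$. By (8), Lemma 1 and Step 2, outside an event of probability $C\epsilon_A/\epsilon^2+o(1)$ we have

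$$Q_T\le T^{-1/2}\max_k\|S_k^A\|+\epsilon,\qquad\hat v_T^{1/2}\ge\bar v^{1/2}-2\epsilon .$$

The limiting rejection probability is therefore at most

$$2\exp\big\{-\big(c_\alpha-(1+2c_\alpha)\epsilon\big)^2/2\big\}+C\epsilon_A/\epsilon^2 .$$

Let $A\to\infty$ and then $\epsilon\to0$. $\blacksquare$

The proof of Theorem 2 needs two further lemmas.

**Lemma 2.** *Let $N_n\in\mathcal M_{R_n}$ with $R_n\to R$. If $N_n\Phi\to P\Phi$ for a law $P$ with finite second moments, then $P\in\mathcal M_R$.*

*Proof.* By the Stone–Weierstrass theorem,

$$\int g(u(x))\,|z(x)|^2\,dN_n\to\int g(u(x))\,|z(x)|^2\,dP$$

for every continuous function $g$ on the unit sphere of $\mathbb R^{p+1}$. Every continuous function of $x$ with compact support has the form $g(u(x))|z(x)|^2$. So $N_n\to P$ weakly, and the choice $g=1$ gives convergence of second moments.

Let $(Y_n,D_n)$ be as in Definition 1, with $Y_n\sim N_n$. The variables $|Y_n|^2$ are uniformly integrable, and so are their conditional expectations $\operatorname{tr}D_n^2$. Along a subsequence, $(Y_n,D_n)$ converges in law to a pair $(Y,D)$ with $Y\sim P$. For bounded continuous $f$, the identities

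$$\mathsf E f(D_n)Y_n=0,\qquad\mathsf Ef(D_n)(Y_nY_n^\top-D_nR_nD_n)=0$$

pass to the limit by uniform integrability. Hence $P\in\mathcal M_R$. $\blacksquare$

**Lemma 3.** *Under Assumptions 1–3 there are variables $\Xi_T=O_P(1)$ with the following property. On the event $Q_T+1\le\sqrt T$ there is an $R\in\mathcal R$ such that, for every time interval $I$, the average $\bar P_I$ of the $P_t$ over $I$ satisfies*

$$\inf_{N\in\mathcal M_R}\|\bar P_I\Phi-N\Phi\|\le\Xi_T\,(Q_T+1)\sqrt T/|I| .$$

*Proof.* Choose $\tilde\mu$, $R$ and $N_t$ that attain the infimum defining $Q_T$ up to $1$. The $N_t$ are centered and the $x_i$ are coordinates of $\Phi$. Hence $|\bar X-\tilde\mu|\le(Q_T+1)/\sqrt T\le1$, and

$$|\tilde\mu|\le(Q_T+1)\,T^{-1/2}\big(1+\sqrt T|\bar X|\big),\qquad|\tilde\mu|\le1+|\bar X| .$$

The average $N$ of the $N_t$ over $I$ lies in $\mathcal M_R$. By (5),

$$|I|\,\|\bar P_I\Phi-N\Phi\|\le2\sqrt T(Q_T+1)+2\max_k\|S_k\|+C|\tilde\mu|\sum_t\big(1+|X_t|+|\tilde\mu|\big).$$

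The claim follows from (7) and Assumption 2. $\blacksquare$

*Proof of Theorem 2*

(a) The averaged laws have $q$-th moments at most $K/\eta$. So $P^{(j)}$ is centered and $\bar P_{I_{j,T}}\Phi\to P^{(j)}\Phi$. By Lemma 2 and compactness of $\mathcal R$,

$$\inf_{R\in\mathcal R}\ \max_j\ \inf_{N\in\mathcal M_R}\|P^{(j)}\Phi-N\Phi\|>0 .$$

On the event that the test accepts, $Q_T=O_P(T^{1/8})$ by Lemma 1. Lemma 3 then bounds the displayed positive constant by $O_P(T^{-3/8})+o(1)$. The probability of this event therefore tends to zero.

(b) Let $R\in\bigcap_t\mathcal I(P_t)$. Realize the sample through independent pairs $(X_t-\mu,D_t)$ as in Definition 1. Given $\mathbf D=(D_1,\dots,D_T)$, the $X_t$ are independent, with mean $\mu$ and covariance matrix $D_tRD_t$. Almost every conditional law thus satisfies $H_0$ and Assumptions 1 and 3.

By Markov's inequality, Assumption 2 holds for the conditional law with constant $K'$, except with probability at most $K/K'$. Averaging over $\mathbf D$ gives

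$$\limsup_T\mathsf E\varphi_T\le\alpha+K/K' .$$

Let $K'\to\infty$. $\blacksquare$

Corollary 1 follows directly from Theorems 1 and 2.

*Proof of Theorem 3*

We first show:

> (9) If $r<\rho\le1$ and $P$ is a mixture of centered laws whose covariance matrices satisfy $F(\Sigma):=\Sigma_{12}-\rho\sqrt{\Sigma_{11}\Sigma_{22}}\ge0$, then $\rho\in\mathcal I(P)$.

Write $P=\int N_\omega\,\Lambda(d\omega)$, with covariance matrices $\Sigma_\omega$ and $\Sigma_P$. The function $F$ is convex and positively homogeneous on positive semidefinite matrices, hence subadditive. Also $F(\Sigma_P)<0$.

So $t\mapsto F(\Sigma_\omega+t\Sigma_P)$ is strictly decreasing and has a unique zero $t_\omega\in[0,F(\Sigma_\omega)/|F(\Sigma_P)|]$. In particular, $\bar t=\int t_\omega\,d\Lambda$ is finite. Then

$$P=\int\frac{N_\omega+t_\omega P}{1+t_\omega}\ \frac{1+t_\omega}{1+\bar t}\,\Lambda(d\omega)$$

represents $P$ as a mixture of centered laws with $F=0$. This proves (9).

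(a) The set $\mathcal I(P)$ contains $r$, lies in $[r,\bar r]$ by (1), and is closed by Lemma 2. Let $\rho^*$ be its maximum. The components of a decomposition with correlation $\rho^*$ satisfy the hypothesis of (9) for every $\rho\in(r,\rho^*]$.

(b) *Necessity.* It suffices to construct a plan for each component of the mixture, since the explicit plans below can then be integrated. So suppose that $P$ itself has correlation $\rho$, with standard deviations $d_1,d_2>0$. If $\nu_-=0$, take $\pi=0$.

Otherwise put $a=\log(d_2/d_1)$. We have $d_1^2=\int e^{-s}\,d(\nu_++\nu_-)$ and $d_2^2=\int e^{s}\,d(\nu_++\nu_-)$. Hence $d_1d_2=\int\cosh(s-a)\,d(\nu_++\nu_-)$, and the equation $\mathsf EX_1X_2=\rho d_1d_2$ becomes

$$\int\big(1-\rho\cosh(s'-a)\big)\,\nu_+(ds')=\int\big(1+\rho\cosh(s-a)\big)\,\nu_-(ds).$$

Let $g(s')=(1-\rho\cosh(s'-a))_+$ and $f(s)=1+\rho\cosh(s-a)$. Then $\int g\,d\nu_+\ge\int f\,d\nu_->0$. For $\lambda=\lambda_\rho(s-s')$, the inequality between arithmetic and geometric means and (2) give

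$$\cosh(s-a)+\lambda\cosh(s'-a)\ge\sqrt{1+\lambda^2+2\lambda\cosh(s-s')}=(\lambda-1)/\rho .$$

This implies $\lambda g(s')\le f(s)$. Consequently,

$$\pi(ds,ds')=\nu_-(ds)\,g(s')\,\nu_+(ds')\Big/\int g\,d\nu_+$$

is a $\rho$-plan.

*Sufficiency.* We may assume $\rho>r$. Let $N_s^\pm$ be the conditional law of $X$ given $\pm X_1X_2>0$ and $\log|X_2/X_1|=s$, multiplied by the constant that makes $\int|x_1x_2|\,dN_s^\pm=1$. These finite measures are symmetric, hence centered. Their second moments are

$$\int x_1^2\,dN_s^\pm=e^{-s},\qquad\int x_2^2\,dN_s^\pm=e^{s},\qquad\int x_1x_2\,dN_s^\pm=\pm1 .$$

Given a $\rho$-plan $\pi$, let $\tilde\nu_+\le\nu_+$ be the second marginal of $\lambda_\rho(s-s')\,\pi(ds,ds')$. Then

$$P=\int\big(N_s^-+\lambda_\rho(s-s')N_{s'}^+\big)\,\pi(ds,ds')+\int N_{s'}^+\,(\nu_+-\tilde\nu_+)(ds').$$

After normalization, the components of the first integral have correlation $\rho$ by (2), and those of the second have correlation $1$. Now apply (9). $\blacksquare$

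*Proof of Theorem 4*

We may assume unit variances. A function that is homogeneous of degree two has the same expectation under all centered elliptical laws with a given covariance matrix. So $\nu_\pm$ can be computed in the Gaussian case. The substitution $|x_1|=ve^{-s/2}$, $|x_2|=ve^{s/2}$ gives

$$\nu_\pm(ds)=\frac{(1-r^2)^{3/2}}{2\pi}\,\frac{ds}{(\cosh s\mp r)^2}.$$

Also $\mathsf E|X_1X_2|=\frac2\pi(\sqrt{1-r^2}+r\arcsin r)$ (Nabeya, 1951). With Theorem 3(a), this gives the upper bound in (4), and $\rho^*\le\bar r<1$.

*The differential equation.* Fix $\rho\in[r,1)$. The maximal solution $\tau$ of (3) is odd and strictly increasing on an interval $(-s_0,s_0)$. Equation (3) says that $\tau$ maps the measure $\lambda_\rho(s-\tau(s))\,\nu_-(ds)$ on this interval to the restriction of $\nu_+$ to the range of $\tau$. If $s_0=\infty$, the image of $\nu_-$ under $s\mapsto(s,\tau(s))$ is thus a $\rho$-plan.

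Suppose instead that $s_0<\infty$. Then the range of $\tau$ is $\mathbb R$. The function $c=\log\lambda_\rho$ has derivative

$$c'(\delta)=\frac{\kappa\sinh(\delta/2)}{\sqrt{1+\kappa^2\cosh^2(\delta/2)}},$$

which is increasing and bounded by $1$ in absolute value. Moreover, $c(\delta)\ge|\delta|+2\log\kappa$. Define

$$g(s')=\int_0^{s'}c'\big(\tau^{-1}(y)-y\big)\,dy,\qquad f(s)=\inf_{s'}\{g(s')+c(s-s')\}.$$

Since $|g(s')|\le|s'|$, the function $f$ is finite everywhere and $\int e^g\,d\nu_+<\infty$.

For $|s|<s_0$, the derivative of $s'\mapsto g(s')+c(s-s')$ has the sign of $\tau^{-1}(s')-s$. So the infimum is attained at $s'=\tau(s)$. Any $\rho$-plan $\pi$ would therefore satisfy

$$\int e^f d\nu_-\le\int e^{g(s')}\lambda_\rho(s-s')\,d\pi\le\int e^g d\nu_+=\int_{-s_0}^{s_0}e^{g(\tau(s))+c(s-\tau(s))}\,\nu_-(ds)=\int_{-s_0}^{s_0}e^f d\nu_- .$$

This is impossible, because these integrals are finite and $\nu_-$ has mass outside $(-s_0,s_0)$. Theorem 3(b) now gives the characterization of $\rho^*(r)$.

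*The lower bound.* Put $e^L=\nu_+(\mathbb R)/\nu_-(\mathbb R)$, so that $\tanh(L/2)=\bar r$. Let $\tau_0$ be the odd increasing map that takes $e^L\nu_-$ to $\nu_+$. We claim that $|s-\tau_0(s)|\le L/2$.

For $s\ge0$, let

$$G_h(s)=\nu_+(s-h,\infty)-e^L\nu_-(s,\infty).$$

This has the sign of $\tau_0(s)-(s-h)$, and $G_h(\infty)=0$. The derivative $G_h'(s)$ has the sign of

$$e^{L/2}\big(\cosh(s-h)-r\big)-(\cosh s+r).$$

For $h=0$ this expression increases in $s$, and $G_0(0)=0$. Hence $G_0\le0$. For $h=L/2$ it equals $\frac12(e^L-1)e^{-s}-r(e^{L/2}+1)$, which decreases in $s$, and $G_{L/2}(0)>0$. Hence $G_{L/2}\ge0$. The claim follows.

The image of $\nu_-$ under $s\mapsto(s,\tau_0(s))$ is therefore a $\rho$-plan whenever $\lambda_\rho(L/2)\le e^L$. This condition is equivalent to $\kappa\le2\sinh(L/4)$. Since $4\sinh^2(L/4)=2(1/w-1)$, it holds for $\rho^2=2(1-w)/(2-w)$. By Theorem 3(b), this value of $\rho$ is at most $\rho^*$. Finally, both bounds in (4) equal $\frac\pi2r+O(r^3)$. $\blacksquare$

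*Proof of Theorem 5*

Part (b) follows from (1). Indeed, for the pair concerned, $\mathcal J_{ij}(P)=\{0\}$ while $0\notin\mathcal J_{ij}(P')$.

For (a), assume that $P$ has unit variances. Its covariance matrix $\Sigma$ is positive definite. Let $\Sigma'$ be the covariance matrix of $P'$.

*Step 1: perturbing the covariance matrix.* Let $\psi(x)$ be the vector of monomials of degree at most two, and put

$$G(P')=\int\frac{\psi\psi^\top}{1+|x|^2}\,dP' .$$

This matrix is continuous in $P'$ and positive definite at $P$. For a symmetric matrix $\Delta$, let $b_\Delta$ be the vector with entry $\Delta_{ij}$ in the position of $x_ix_j$ and zeros in the positions of $1$ and $x_i$. Set

$$g_\Delta(x)=\frac{\psi(x)^\top G(P')^{-1}b_\Delta}{1+|x|^2}.$$

Then $g_\Delta$ is linear in $\Delta$, and $\int g_\Delta\psi\,dP'=b_\Delta$. There is an $\epsilon_0>0$ such that $|g_\Delta|\le1/2$ whenever $|\Delta|\le\epsilon_0$ and $P'$ is close to $P$. In that case $(1+g_\Delta)P'$ is a centered probability law with covariance matrix $\Sigma'+\Delta$.

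*Step 2: decomposing $\Sigma'$.* For small $\epsilon>0$, let $R=(\Sigma-\epsilon I)/(1-\epsilon)\in\mathcal R$. Define

$$H_{ij}=\Sigma'_{ij}/R_{ij}\ \text{ if }R_{ij}\ne0,\qquad H_{ij}=1-\epsilon\ \text{ otherwise.}$$

The matrix $H-(1-\epsilon)\mathbf 1\mathbf 1^\top$ equals $\epsilon I$ when $P'=P$. So it has a positive definite square root $A$ when $P'$ is close to $P$. For $\zeta\in\{-1,1\}^p$, put

$$D_\zeta=\operatorname{diag}\big(\sqrt{1-\epsilon}\,\mathbf 1+A\zeta\big),\qquad\Delta_\zeta=D_\zeta RD_\zeta-\Sigma' .$$

The average of $D_\zeta RD_\zeta$ over $\zeta$ has entries $R_{ij}H_{ij}$. These equal $\Sigma'_{ij}$ by the hypothesis in (a). Hence the $\Delta_\zeta$ have average zero.

At $P'=P$ we have $D_\zeta=I+O(\sqrt\epsilon)$ and $\Delta_\zeta=O(\sqrt\epsilon)$. Choose first $\epsilon$ and then $U$ so small that $D_\zeta>0$ and $|\Delta_\zeta|\le\epsilon_0$ for all $P'\in U$ as in (a). Then $P'$ is the average of the $2^p$ centered laws $(1+g_{\Delta_\zeta})P'$, whose covariance matrices are $D_\zeta RD_\zeta$. Thus $R\in\mathcal I(P')$, and in particular $R\in\mathcal I(P)$. $\blacksquare$

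*Proof of Theorem 6*

On the event that the test accepts, $Q_T=O_P(1)$ by Lemma 1. Lemma 3 then provides $R\in\mathcal R$ and $N^{(1)},N^{(2)}\in\mathcal M_R$ with

$$\|P_T^{(k)}\Phi-N^{(k)}\Phi\|=O_P(T^{-1/2}),\qquad k=1,2 .$$

The endpoints of $\mathcal J_{ij}$ are smooth functions of the integrals of $x_i^2$, $x_j^2$, $x_ix_j$ and $|x_ix_j|$. Up to constant factors, these four functions are coordinates of $\Phi$. Under $P_T^{(k)}$ the integrals are bounded and the denominators are bounded away from zero. So the endpoints for $P_T^{(k)}$ and $N^{(k)}$ differ by $O_P(T^{-1/2})$.

By (1), both intervals $\mathcal J_{ij}(N^{(k)})$ contain $R_{ij}$. On the acceptance event, the distance in the theorem is therefore $O_P(T^{-1/2})$. By hypothesis, the probability of this event must tend to zero. $\blacksquare$

*Proof of Corollary 2*

The first claim follows from Theorem 6, because $\bar r\le\pi r/2$.

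For the second, put $\rho^*(0)=0$ and $b_T'=\min\{b_T,\sqrt T\rho^*(a_T/\sqrt T)\}$. By Theorem 4,

$$\sqrt T\rho^*(a_T/\sqrt T)=\tfrac\pi2a_T+O(a_T^3/T)=\tfrac\pi2a_T+o(1),$$

so $b_T-b_T'\to0$. The break from $a_T/\sqrt T$ to $b_T'/\sqrt T$ satisfies $H_0^*$, and Theorem 2(b) applies to it. The Kullback–Leibler divergence between the two Gaussian samples is $O((b_T-b_T')^2)\to0$. Every test therefore has the same limiting power in both. $\blacksquare$

*Proof of Theorem 7*

Let $e=\mathbf 1/\sqrt p$ and $M=\frac p{p-1}(I-ee^\top)$. This is a correlation matrix with off-diagonal entries $-1/(p-1)$. Its kernel is spanned by $e$, so its proper principal submatrices are positive definite.

Let $\Delta$ be the symmetric matrix with $\Delta_{12}=1$, $\Delta_{13}=-1$ and all other entries on and above the diagonal equal to zero. Then $e^\top\Delta e=0$, and $\Delta$ has operator norm $\sqrt2$. With $\eta=\epsilon^{3/2}$, put

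$$\Sigma_\pm=(1-\eta)M+\eta I\pm\epsilon\Delta .$$

For $x=be+y$ with $y\perp e$,

$$x^\top\Sigma_\pm x\ge\eta b^2+|y|^2-\sqrt2\,\epsilon\,\big(2|b||y|+|y|^2\big).$$

Since $\epsilon^2=o(\eta)$, both matrices are positive definite for small $\epsilon$. Their diagonal entries are one and their other entries are negative. Let $P_\pm=\mathcal N(0,\Sigma_\pm)$.

Suppose that $R\in\mathcal I(P_+)\cap\mathcal I(P_-)$. By (1), $R_{ij}\le\min(\Sigma_{+,ij},\Sigma_{-,ij})$ for $i\ne j$. Hence

$$\mathbf 1^\top R\mathbf 1\le p\eta-4\epsilon<0$$

for small $\epsilon$, which is impossible.

Now let $S$ be a proper subset of at least two coordinates. As $\epsilon\to0$, the marginals of $P_+$ and $P_-$ on $S$ both converge to the same nonsingular Gaussian law, which has no zero correlation. By Theorem 5(a), their identified sets have a common element for small $\epsilon$. There are finitely many subsets, so one value of $\epsilon$ works for all of them. $\blacksquare$
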